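\documentclass[12pt,fleqn,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,array}
\usepackage[english]{babel}
\usepackage{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\core}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sm}{\setminus}
\newcommand{\examend}{\hfill $\diamond$}

\begin{document}

\title{Only cores of convex games extend entirely to population monotonic allocation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sprumont proved that every core allocation of a convex game extends to a population monotonic allocation scheme (PMAS). We prove a converse for arbitrary finite games with transferable utility: if the core is nonempty and all its elements extend to a PMAS, then it is the core of a convex game, which we give explicitly. The original game is then convex if and only if its core is stable.
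We also characterize, by explicit inequalities, the totally balanced games in which every core allocation of every subgame is reached by a monotonic path of core allocations along every order of the players. With at most five players, every core allocation of such a game extends to a PMAS. With six players, such a game may have no PMAS at all.
\end{abstract}

\section{Introduction}

In his fundamental paper, \cite{Sprumont1990} asked when the worth of every coalition can be divided so that no player ever loses from the arrival of further players. Such a system of divisions is a population monotonic allocation scheme (PMAS). It always gives a core allocation to the grand coalition, so it raises a second question: which core allocations can be extended to a PMAS? Sprumont showed that in convex games, and in totally balanced games with three players, all of them can.

The same conclusion has since been obtained for classes of games which look very different from convex games. \cite{VTG2002} proved it for total clan games, where the marginal contributions of the players outside the clan decrease. \cite{Solymosi2022} characterized the assignment games which have a PMAS and proved that in these games, too, the entire core is extendable. He also gave a four-player game with a veto player in which some core allocations are extendable and others are not. These results leave open what the games with an entirely extendable core have in common.

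Our main result (Theorem~\ref{theo:main}) is that they all have the core of a convex game. Thus a nonempty polytope is the core of a game in which every core allocation is PMAS-extendable if and only if it is the core of a convex game. No assumption is made on the number of players or on the origin of the game. We give a formula for the convex game in question and a recursion for the extreme core allocations. The starting point is that the coalitions which are tight at an extendable allocation are closed under union. This is the general form of the obstruction in the example of \cite{Solymosi2022}, and it forces every edge of the core to be a transfer between just two players.

We draw three consequences. First, a game is convex if and only if its core is nonempty, stable, and entirely extendable (Theorem~\ref{theo:stable}). Hence the stability theorem of \cite{Shapley1971} and the extension theorem of \cite{Sprumont1990}, neither of which can be reversed by itself, together characterize convexity. Secondly, a nonempty core is entirely extendable, and remains so under every increase in the worth of the grand coalition, if and only if all proper subgames are convex (Theorem~\ref{theo:almost}). Thirdly, a nonempty and entirely extendable core determines the nucleolus (Corollary~\ref{cor:nucleolus}). This explains the coincidence of the nucleolus and the tau-value in assignment games with a PMAS.

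The main result also lets us determine the totally balanced games on which the core, as a set-valued solution, is population monotonic. In these games, whichever core allocation a coalition has adopted and whichever members leave, the others can find a core allocation of their own in which nobody gains. Equivalently, in every subgame each core allocation is the terminal of a monotonic core allocation path, in the sense of \cite{AbeLiu2019}, along every order of the players. We characterize these games, for any number of players, by a relaxed form of the convexity inequalities (Theorem~\ref{theo:pmcore}). With at most five players they are precisely the games in which every subgame has a nonempty and entirely extendable core (Theorem~\ref{theo:five}). The bound five is sharp. We do not obtain a comparable necessary and sufficient condition for extendability of the entire core with an arbitrary number of players.

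Much of the literature on population monotonic allocation schemes concerns their existence. \cite{NordeReijnierse2002} described the cone of games with a PMAS by linear inequalities, \cite{XiaoFang2021} treated matching games, and \cite{DietzenbacherDogan2024} studied the games with an egalitarian PMAS.

Closest to our work are the known characterizations of convexity by extension properties. \cite{Moulin1990} showed that a game is convex if and only if all its subgames have a large core, and \cite{BPPV1999} proved the same with exactness in place of largeness. \cite{GetanMontes2008} showed that games with a large monotonic core are convex, and \cite{GMR2014} characterized convexity by analogues of extendability and exactness for allocation schemes. The hypotheses of these results force the game itself to be convex. Ours is satisfied by many nonconvex games, and what it determines is the shape of the core.

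Section~\ref{sec:prelim} collects definitions and known facts. Section~\ref{sec:alloc} deals with single extendable allocations. The main result and its consequences are proved in section~\ref{sec:main}. Games with a population monotonic core are characterized in section~\ref{sec:pmcore}, and games with few players are discussed in section~\ref{sec:few}. We close with some remarks in section~\ref{sec:concl}.

\section{Preliminaries}\label{sec:prelim}

A \emph{game} $(N,v)$ consists of a nonempty finite set $N$ of $n$ players and a function $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. Its \emph{subgame} on a nonempty coalition $T$ is denoted by $v_T$. For $x\in\mathbb{R}^N$ we write $x(S)=\sum_{i\in S}x_i$, and $x_S$ is the restriction of $x$ to $S$. Vectors are compared coordinatewise, and $\one_S$ is the indicator vector of $S$. We often omit braces, as in $v(ij)$ and $T\sm i$. The \emph{marginal contribution} of $i\in T$ to $T$ is $M_i(T)=v(T)-v(T\sm i)$.

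The \emph{core} $\core(v)$ is the set of vectors $x\in\mathbb{R}^N$ with $x(N)=v(N)$ and $x(S)\geq v(S)$ for all $S\subseteq N$. In terms of the \emph{dual game} $v^*(D)=v(N)-v(N\sm D)$, these inequalities read $x(D)\leq v^*(D)$ for all $D\subseteq N$. In particular, $x_i\leq M_i(N)$ on the core. We call $S$ \emph{tight} at $x$ if $x(S)=v(S)$, and we call $D$ \emph{binding} at $x$ if $x(D)=v^*(D)$. At a core allocation, the binding coalitions are the complements of the tight ones. The game is \emph{balanced} if its core is nonempty, and \emph{totally balanced} if all its subgames are balanced. Totally balanced games are \emph{superadditive}, that is, $v(A)+v(B)\leq v(A\cup B)$ for disjoint $A$ and $B$.

We use two standard facts on polytopes. If $x$ is in the relative interior of a face $F$ of the core, then the coalitions tight at $x$ are tight throughout $F$, and the affine hull of $F$ is a translate of $\{z: z(S)=0 \text{ for all } S \text{ tight at } x\}$. If $x$ is an extreme point, then the core is contained in $x$ plus the cone generated by the edges leaving $x$.

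The \emph{exact envelope} of a balanced game $v$ is the game
\[
\widehat v(S)=\min\{x(S): x\in\core(v)\},\qquad S\subseteq N.
\]
It satisfies $\widehat v\geq v$ and $\core(\widehat v)=\core(v)$. We write $\widehat v_T$ for the exact envelope of the subgame $v_T$. We shall compare it with an explicit lower estimate. For $S\subseteq T$ let
\begin{equation}\label{eq:tilde}
\widetilde v_T(S)=v(T)-\min_{\mathcal{P}}\sum_{D\in\mathcal{P}}\big(v(T)-v(T\sm D)\big),
\end{equation}
where $\mathcal{P}$ runs through the partitions of $T\sm S$, the empty sum being $0$. We put $\widetilde v=\widetilde v_N$. In combinatorial optimization the minimum in \eqref{eq:tilde} is called the Dilworth truncation of the dual of $v_T$ \citep[see][]{Schrijver2003}. If $v_T$ is balanced, then
\begin{equation}\label{eq:sandwich}
v(S)\leq\widetilde v_T(S)\leq\widehat v_T(S)\qquad\text{for all }S\subseteq T.
\end{equation}
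The first inequality comes from the trivial partition. The second is obtained by adding the core inequalities $x(D)\leq v(T)-v(T\sm D)$ over $D\in\mathcal{P}$.

A game is \emph{convex} if $v(A)+v(B)\leq v(A\cup B)+v(A\cap B)$ for all $A,B\subseteq N$. Sums of \emph{unanimity games} $u_A$ are convex, where $u_A(S)=1$ if $A\subseteq S$ and $u_A(S)=0$ otherwise. Given an order of the players, the \emph{marginal vector} pays each player his marginal contribution to the coalition formed by himself and his predecessors. An \emph{imputation} is a vector $z$ with $z(N)=v(N)$ and $z_i\geq v(i)$ for all $i$. It is \emph{dominated} by $y$ via a nonempty coalition $S$ if $y(S)\leq v(S)$ and $y_i>z_i$ for all $i\in S$. The core is \emph{stable} if every imputation outside it is dominated by a core allocation.

\begin{definition}
A \emph{population monotonic allocation scheme (PMAS)} for $(N,v)$ is a family of vectors $x^S\in\mathbb{R}^S$, $\emptyset\neq S\subseteq N$, such that $x^S(S)=v(S)$ for all $S$, and $x^S_i\leq x^T_i$ whenever $i\in S\subseteq T$.
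An allocation $x$ is \emph{PMAS-extendable} if $x=x^N$ for some PMAS. The game has a \emph{PMAS-extendable core} if it is balanced and all its core allocations are PMAS-extendable.
\end{definition}

In a PMAS we have $x^S\in\core(v_S)$ for every $S$. The PMAS-extendable allocations form a convex subset of the core. We shall use the following classical results.

\begin{theorem}[\citealp{Shapley1971,Sprumont1990}]\label{theo:known}
Let $(N,v)$ be a convex game.
\begin{enumerate}
\item The extreme core allocations are the marginal vectors. In particular, for every chain of coalitions there is a core allocation at which all its members are tight.
\item The coalitions tight at a core allocation are closed under union and intersection.
\item The core is stable.
\item The marginal vectors of the subgames with respect to a fixed order of $N$ form a PMAS. Consequently, the core is PMAS-extendable.
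\end{enumerate}
\end{theorem}

\section{PMAS-extendable allocations}\label{sec:alloc}

In Example~4 of \cite{Solymosi2022}, a core allocation fails to be extendable because two tight coalitions together receive more than their union is worth. The same reasoning applies in every game.

\begin{lemma}\label{lem:union}
Let $x\in\core(v)$, and suppose that for every nonempty $S\subseteq N$ there is $y\in\core(v_S)$ with $y\leq x_S$. Then the coalitions tight at $x$ are closed under union. In particular, this holds if $x$ is PMAS-extendable.
\end{lemma}
\begin{proof}
Let $A$ and $B$ be nonempty and tight at $x$, and take $y\in\core(v_{A\cup B})$ with $y\leq x_{A\cup B}$. From $v(A)\leq y(A)\leq x(A)=v(A)$ we see that $y$ and $x$ agree on $A$. Likewise they agree on $B$. Hence $x(A\cup B)=y(A\cup B)=v(A\cup B)$.
\end{proof}

Suppose the coalitions tight at $x\in\core(v)$ are closed under union. Then the binding coalitions, among which is $N$, are closed under intersection. So for each player $i$ there is a smallest binding coalition containing $i$, which we denote by $D_i(x)$. We put $i$ and $j$ in the same \emph{class} at $x$ if $D_i(x)=D_j(x)$.

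\begin{proposition}\label{prop:face}
Suppose the coalitions tight at $x\in\core(v)$ are closed under union.
\begin{enumerate}
\item If $x$ maximizes the total payoff of a coalition $P$ over the core, then $D_i(x)\subseteq P$ for all $i\in P$.
\item The affine hull of the smallest face of the core containing $x$ is a translate of $\{z\in\mathbb{R}^N: z(B)=0\text{ for every class }B\}$.
\item If $x$ is an extreme point and $v$ is integer-valued, then $x$ is an integer vector.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $D_i=D_i(x)$. If $j\in D_i$, then no binding coalition contains $i$ without $j$. Hence $x+\varepsilon(\one_i-\one_j)$ is in the core for small $\varepsilon>0$. For $i\in P$ and $j\notin P$ this would increase the payoff of $P$, which proves Claim~1.

Let $B_i$ be the class of $i$. A binding coalition containing $i$ contains $D_i\supseteq B_i$, so every binding coalition is a union of classes. Moreover, $D_j$ is a proper subset of $D_i$ for each $j\in D_i\sm B_i$. By induction on $|D_i|$, the identity $\one_{B_i}=\one_{D_i}-\one_{D_i\sm B_i}$ shows that $\one_{B_i}$ is an integer combination of indicator vectors of binding coalitions. Thus the classes and the binding coalitions span the same subspace. The tight coalitions also span this subspace, because $N$ is both tight and binding. This proves Claim~2.

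If $x$ is extreme, all classes are singletons by Claim~2. Then each $x_i$ is an integer combination of numbers $v^*(D)$, which gives Claim~3.
\end{proof}

\begin{example}
The game in Example~4 of \cite{Solymosi2022} has $N=\{1,2,3,4\}$, $v(12)=2$, $v(13)=v(123)=3$, $v(14)=v(124)=4$, $v(134)=5$, $v(N)=8$, and worth $0$ otherwise. The core allocation $(\frac12,\frac32,\frac52,\frac72)$ is extreme, since $\{1,2\}$, $\{1,3\}$, $\{1,4\}$ and $N$ are tight. It is not an integer vector, so it is not PMAS-extendable.
\examend
\end{example}

In the positive direction, any PMAS can be modified in favor of any given player.

\begin{proposition}\label{prop:marginal}
If $(N,v)$ has a PMAS, then each player $j$ receives $M_j(N)$ at some PMAS-extendable allocation. Consequently, a game with a PMAS has only one PMAS-extendable allocation if and only if its core is a singleton.
\end{proposition}
\begin{proof}
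We may assume $n\geq2$. Let $(x^S)$ be a PMAS, and put $c=x^{N\sm j}$. Let $y^S=x^S$ if $j\notin S$, and for $j\in S$ let
\[
y^S_i=\min\{x^S_i,c_i\}\quad(i\in S\sm j),\qquad
y^S_j=x^S_j+\sum_{i\in S\sm j}\max\{x^S_i-c_i,0\}.
\]
The total payoff of each coalition is unchanged. The first formula also holds when $j\notin S$, since then $x^S_i\leq c_i$. Both expressions are nondecreasing in $S$, so $(y^S)$ is a PMAS. Since $y^N_i=c_i$ for $i\neq j$, we have $y^N_j=M_j(N)$.

If there is only one extendable allocation, it must therefore be $(M_j(N))_{j\in N}$. This vector is an upper bound for every core allocation and has the same total, so it is the only core allocation. The converse is clear.
\end{proof}

\citet[section 3.1]{Solymosi2022} raises the question whether, in a monotonic game with a veto player, giving everything to that player is the only extendable core allocation. By Proposition~\ref{prop:marginal}, this happens only when the core contains nothing else.

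\section{The main structural result}\label{sec:main}

We say that a game has the \emph{union property} if it is balanced and the tight coalitions are closed under union at each of its core allocations. By Lemma~\ref{lem:union}, every game with a PMAS-extendable core has this property.

\begin{theorem}\label{theo:main}
Let $(N,v)$ have a PMAS-extendable core or, more generally, the union property. Then the following hold.
\begin{enumerate}
\item The exact envelope $\widehat v$ is a convex game.
\item $\widehat v=\widetilde v$. In particular, $\widehat v(N\sm i)=v(N\sm i)$ for all $i\in N$.
\item The extreme core allocations are precisely the vectors obtained from the orders $(i_1,\ldots,i_n)$ of $N$ by the recursion
\[
x_{i_k}=\min\big\{v^*(D)-x(D\sm i_k):\ i_k\in D\subseteq\{i_1,\ldots,i_k\}\big\}.
\]
\end{enumerate}
Consequently, a set is the core of some game with a PMAS-extendable core if and only if it is the core of some convex game.
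\end{theorem}
\begin{proof}
To prove Claim~1, apply Proposition~\ref{prop:face} at the midpoint of an edge of the core. The subspace described there has dimension one, so one class consists of two players $i,j$ and all other classes are singletons. Hence every edge of the core is parallel to some vector $\one_i-\one_j$.

Fix an order $(i_1,\ldots,i_n)$ and numbers $c_{i_1}>\cdots>c_{i_n}$. Let $x$ be an extreme core allocation which maximizes $\sum_i c_ix_i$. Every edge leaving $x$ must transfer payoff from an earlier player to a later one. No such transfer increases the payoff of an initial segment $P_k=\{i_1,\ldots,i_k\}$. Therefore $x$ maximizes the payoffs of $P_1,\ldots,P_n$ over the core simultaneously, and minimizes the payoffs of their complements.

Given $A,B\subseteq N$, choose the order so that $A\cap B$ and $A\cup B$ are final segments. Then
\[
\widehat v(A\cup B)+\widehat v(A\cap B)=x(A\cup B)+x(A\cap B)=x(A)+x(B)\geq\widehat v(A)+\widehat v(B).
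\]

To prove Claim~2, let $f(D)=\max\{x(D):x\in\core(v)\}$, so that $\widehat v(S)=v(N)-f(N\sm S)$. By \eqref{eq:sandwich}, it suffices to find for every $D$ a partition $\mathcal{P}$ of $D$ with $f(D)=\sum_{G\in\mathcal{P}}v^*(G)$. We use induction on $|D|$, the case $D=\emptyset$ being trivial.

Let $F$ be the face of the core on which the payoff of $D$ is maximal. Take $x$ in the relative interior of $F$, a player $i\in D$, and put $G=D_i(x)$. Then $G$ is nonempty and binding throughout $F$, and $G\subseteq D$ by Proposition~\ref{prop:face}. As shown above, some core allocation $y$ maximizes the payoffs of both $D\sm G$ and $D$. Since $y\in F$,
\[
f(D)=y(G)+y(D\sm G)=v^*(G)+f(D\sm G).
\]
The induction hypothesis for $D\sm G$ completes the partition. The last assertion of Claim~2 holds because a singleton has only one partition.

For Claim~3, recall that the extreme core allocations are the marginal vectors of the convex game $\widehat v$. Reading the orders backwards, these are the core allocations $x$ which maximize the payoffs of all initial segments $P_k$ of some order. For such an $x$, the core inequalities give $x_{i_k}\leq v^*(D)-x(D\sm i_k)$ whenever $i_k\in D$. Equality holds for $D=D_{i_k}(x)$, which is contained in $P_k$ by Proposition~\ref{prop:face}.

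The final statement follows from Claim~1, the equality $\core(v)=\core(\widehat v)$, and Theorem~\ref{theo:known}.
\end{proof}

The passage from edge directions to convexity is a known characterization of base polytopes, also called generalized permutohedra \citep[see][]{Fujishige2005,PRW2008}. We included the argument because the rest of the proof uses it. Recursions like that in Claim~3 were studied by \cite{NunezRafels1998} and \cite{NunezSolymosi2017}.

\subsection{A characterization of convex games}

A game with a PMAS-extendable core need not itself be convex, as the glove game with one left and two right gloves shows. Nor does stability of the core imply convexity, even among assignment games \citep{SolymosiRaghavan2001}. The two properties together do.

\begin{theorem}\label{theo:stable}
A game is convex if and only if its core is PMAS-extendable and stable.
\end{theorem}
\begin{proof}
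Necessity is contained in Theorem~\ref{theo:known}. Now let $v$ have a PMAS-extendable core. Then $v$ is superadditive, and $\widehat v$ is convex by Theorem~\ref{theo:main}. We suppose that $v\neq\widehat v$ and show that the core is not stable.

Let $A$ be a minimal coalition with $\widehat v(A)>v(A)$. It is neither $\emptyset$ nor $N$. Let $F$ be the face of the core on which $A$ receives $\widehat v(A)$, take $x$ in the relative interior of $F$, and fix $i\in A$.

\emph{Claim: if $S$ is tight at $x$ in $v$ and $i\in S$, then $S$ properly contains $A$.}

Indeed, $S$ and $A$ are tight in $\widehat v$ throughout $F$, hence so is $A\cap S$. Suppose $A\sm S\neq\emptyset$. Take a core allocation $w$ at which the chain $A\sm S\subseteq A$ is tight in $\widehat v$. Then $w\in F$. By the minimality of $A$ and superadditivity,
\[
\widehat v(A)=w(A)=\widehat v(A\sm S)+\widehat v(A\cap S)=v(A\sm S)+v(A\cap S)\leq v(A),
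\]
a contradiction. Thus $A\subseteq S$. Since $x(A)>v(A)$, we have $S\neq A$, and the Claim is proved.

In particular $\{i\}$ is not tight at $x$. For small $\varepsilon>0$, the vector
\[
z=x+\varepsilon\big(\one_{N\sm A}-|N\sm A|\,\one_i\big)
\]
is therefore an imputation, and $z(S)>v(S)$ for every $S$ not tight at $x$. It is outside the core because $z(A)<\widehat v(A)$.

Suppose $y\in\core(v)$ dominates $z$ via $S$. Then $z(S)<v(S)$, so $S$ is tight at $x$ and contains $i$. By the Claim, $A\subseteq S$ and $R=S\sm A$ is nonempty. Take a core allocation $w'$ at which the chain $A\subseteq N\sm R$ is tight in $\widehat v$. It maximizes the payoff of $R$ over the core. It also lies in $F$, so $w'(R)=v(S)-\widehat v(A)=x(R)$. But $y(R)>z(R)>x(R)$, a contradiction. Hence no core allocation dominates $z$.
\end{proof}

\subsection{Increasing the worth of the grand coalition}

A game is \emph{almost convex} if all its proper subgames are convex \citep{NunezRafels1998}. Convex games and totally balanced three-player games are almost convex, so the next theorem contains both extension results of \cite{Sprumont1990}.

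\begin{theorem}\label{theo:almost}
Let $(N,v)$ be balanced. The game $v+tu_N$ has a PMAS-extendable core for every $t\geq0$ if and only if $v$ is almost convex.
\end{theorem}
\begin{proof}
Suppose all these games have a PMAS-extendable core, and let $\emptyset\neq S\neq N$. By Theorem~\ref{theo:main}, the exact envelope of $v+tu_N$ assigns to $S$ the maximum of
\[
\sum_{D\in\mathcal{P}}v(N\sm D)-(|\mathcal{P}|-1)\big(v(N)+t\big)
\]
over the partitions $\mathcal{P}$ of $N\sm S$. For large $t$ the maximum is attained by the partition with one block, and it equals $v(S)$. Then $v+tu_N$ coincides with its exact envelope, so it is convex. Its proper subgames are those of $v$.

Conversely, let $v$ be almost convex. Since $v+tu_N$ is again balanced and almost convex, we may take $t=0$. Let $N=\{1,\ldots,n\}$ and $x\in\core(v)$. For $A\subseteq S\subsetneq N$ put
\[
g(A,S)=\max\{v(B)-x(B): A\subseteq B\subseteq S\}.
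\]
With $S_i=S\cap\{1,\ldots,i\}$, define $x^N=x$ and
\[
x^S_i=x_i+g(S_i,S)-g(S_{i-1},S)\qquad(i\in S\subsetneq N).
\]
As $g(\emptyset,S)=0$ and $g(S,S)=v(S)-x(S)$, we have $x^S(S)=v(S)$. As $g$ is nonincreasing in its first argument, $x^S_i\leq x_i$.

Finally, let $i\in S\subseteq T\subsetneq N$, and let $B$ and $B'$ attain $g(S_i,S)$ and $g(T_{i-1},T)$, respectively. Then $T_i\subseteq B\cup B'\subseteq T$ and $S_{i-1}\subseteq B\cap B'\subseteq S$. Convexity of $v_T$ gives
\[
g(S_i,S)+g(T_{i-1},T)\leq g(T_i,T)+g(S_{i-1},S),
\]
that is, $x^S_i\leq x^T_i$.
\end{proof}

\subsection{The nucleolus and the tau-value}

Two games with the same core may have different nucleoli \citep{MPS1979}. This cannot happen if both games have a PMAS-extendable core.

\begin{corollary}\label{cor:nucleolus}
If $v$ has a PMAS-extendable core, then its nucleolus is the nucleolus of the convex game $\widehat v$.
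\end{corollary}
\begin{proof}
For $x\in\core(v)$ and $i\neq j$, let $\delta_{ij}(x)=\min\{x(S)-v(S): i\in S,\ j\notin S\}$. By definition, $x$ is in the prekernel if and only if $\delta_{ij}(x)=\delta_{ji}(x)$ for all $i\neq j$. As observed by \cite{MPS1979}, $\delta_{ij}(x)$ is the largest amount that can be moved from $i$ to $j$ without leaving the core. Hence the prekernels of $v$ and $\widehat v$ meet their common core in the same set. The nucleolus of a balanced game lies in its core and its prekernel. The prekernel of a convex game consists of the nucleolus alone \citep{MPS1972}. The statement now follows from Theorem~\ref{theo:main}.
\end{proof}

Consider an assignment game with a PMAS. Its core is PMAS-extendable \citep{Solymosi2022}, so $\widehat v$ is convex. An optimal matching partitions the players into pairs and singletons, each of which has a constant total payoff on the core. A convex game decomposes along any such partition \citep{Shapley1971}, so the core is a product of segments and points. The equations $\delta_{ij}=\delta_{ji}$ put the nucleolus at its center. The tau-value is the midpoint of the two side-optimal corners \citep{NunezRafels2002}, so it is at the center too. This recovers the coincidence proved by \cite{Solymosi2022}.

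\section{Games with a population monotonic core}\label{sec:pmcore}

A PMAS fixes one allocation for each coalition. We now allow this allocation to depend on the way in which the coalition was reached.

\begin{definition}
A game $(N,v)$ has a \emph{population monotonic core} if it is totally balanced and, for all $\emptyset\neq S\subseteq T\subseteq N$ and $x\in\core(v_T)$, there is $y\in\core(v_S)$ with $y\leq x_S$.
\end{definition}

Following \cite{AbeLiu2019}, a \emph{monotonic core allocation path} along an order $(i_1,\ldots,i_t)$ of $T$ is a sequence of core allocations of the subgames on $\{i_1\},\{i_1,i_2\},\ldots,T$ in which no player's payoff decreases. Its last member is its \emph{terminal}. Abe and Liu proved that every assignment game has such a path along some order. The next theorem tells when all terminals and all orders are possible.

\begin{theorem}\label{theo:pmcore}
For a game $(N,v)$ the following are equivalent.
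\begin{enumerate}
\item The game has a population monotonic core.
\item The game is totally balanced, and in every subgame each core allocation is the terminal of a monotonic core allocation path along every order.
\item Every subgame has the union property.
\item For every nonempty $T\subseteq N$, the set $\core(v_T)$ is the core of a convex game, and each $i\in T$ receives $M_i(T)$ at some point of it.
\item For every nonempty $T\subseteq N$ we have $\widetilde v_T(\emptyset)=0$ and
\begin{equation}\label{eq:relaxed}
v(A)+v(B)\leq v(A\cup B)+\widetilde v_T(A\cap B)\qquad\text{for all }A,B\subseteq T.
\end{equation}
\end{enumerate}
These conditions hold whenever every subgame has a PMAS-extendable core.
\end{theorem}
\begin{proof}
$1.\Leftrightarrow2.$\quad Under condition~1, we construct the path backwards, removing one player at a time. Under condition~2, we use an order of $T$ which begins with the players of $S$.
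\medskip

$1.\Rightarrow3.\Rightarrow4.$\quad Apply Lemma~\ref{lem:union} and Theorem~\ref{theo:main} to each subgame. Lemma~\ref{lem:union} also gives the last statement of the theorem.
\medskip

$4.\Rightarrow1.$\quad The game is totally balanced, and it suffices to treat $S=T\sm i$. A convex game equals its own exact envelope. Hence condition~4 says that $\widehat v_T$ is convex and $\widehat v_T(S)=v(S)$. Given $x\in\core(v_T)$, let $z$ maximize $z_i$ among the points of $\core(v_T)$ with $z_S\leq x_S$. For each $j\in S$, no payoff can be moved from $j$ to $i$ within the core. So some coalition containing $j$ but not $i$ is tight at $z$ in $\widehat v_T$. The union of these coalitions is $S$, and it is tight in $\widehat v_T$ by Theorem~\ref{theo:known}. Thus $z(S)=v(S)$, and $y=z_S$ is as required.
\medskip

$1.\Rightarrow5.$\quad Since condition~1 implies condition~3, we have $\widetilde v_T=\widehat v_T$ by Theorem~\ref{theo:main}. In particular, $\widetilde v_T(\emptyset)=0$. Let $A,B\subseteq T$, where we may assume $A\cup B\neq\emptyset$. Choose $x\in\core(v_T)$ with $x(A\cap B)=\widetilde v_T(A\cap B)$, and then $y\in\core(v_{A\cup B})$ with $y\leq x_{A\cup B}$. We get
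\[
v(A)+v(B)\leq y(A\cup B)+y(A\cap B)\leq v(A\cup B)+\widetilde v_T(A\cap B).
\]

$5.\Rightarrow3.$\quad We use the uncrossing method familiar from submodular optimization \citep[see][]{Schrijver2003}. Condition~5 is inherited by subgames, so it suffices to prove the union property for $v$ itself. Let $g(D)$ be the minimum of $\sum_{G\in\mathcal{P}}v^*(G)$ over the partitions $\mathcal{P}$ of $D$. After taking complements, condition~5 for $T=N$ states that $g(N)=v(N)$ and
\[
v^*(D\cap E)+g(D\cup E)\leq v^*(D)+v^*(E)\qquad\text{for all }D,E\subseteq N.
\]
Let $Q=\{x\in\mathbb{R}^N: x(D)\leq v^*(D)\text{ for all }D\subseteq N\}$. This polyhedron is nonempty and contains the core. If $D$ and $E$ are binding at $x\in Q$, then
\[
v^*(D)+v^*(E)=x(D\cap E)+x(D\cup E)\leq v^*(D\cap E)+g(D\cup E),
\]
so equality must hold. Therefore $D\cap E$ is binding, and $D\cup E$ has a partition into binding coalitions. The first conclusion shows that at core allocations the tight coalitions are closed under union.

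It remains to prove that $v$ is balanced. Let $x$ maximize $x(N)$ over $Q$. Every player belongs to a binding coalition. Choose a cover of $N$ by nonempty binding coalitions for which the sum of the cardinalities is smallest. If two members intersected, replacing them by a partition of their union into binding coalitions would reduce this sum. Hence the cover is a partition, and $x(N)\geq g(N)=v(N)$. Since also $x(N)\leq v^*(N)=v(N)$, we have $x\in\core(v)$.
\end{proof}

Inequality \eqref{eq:relaxed} is the convexity inequality with the worth of $A\cap B$ replaced by the payoff which the core inequalities in $T$ guarantee to it through \eqref{eq:tilde}. All values $\widetilde v_T(S)$ can be computed with $O(4^n)$ arithmetic operations by splitting off one block at a time. Hence condition~5 can be checked with $O(5^n)$ operations, which is polynomial in the number of coalitions.

\section{Games with few players}\label{sec:few}

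We now ask when our necessary conditions are also sufficient for a PMAS-extendable core. With four players, it is enough to look at the core of the game itself.

\begin{proposition}\label{prop:four}
A game with at most four players has a PMAS-extendable core if and only if it is superadditive and has the union property.
\end{proposition}
\begin{proof}
Necessity follows from total balancedness and Lemma~\ref{lem:union}. For sufficiency, let $x\in\core(v)$. By Theorems~\ref{theo:main} and~\ref{theo:known}, the game $\widehat v$ has a PMAS $(y^S)$ with $y^N=x$. If $|S|\geq3$, then $|N\sm S|\leq1$, so $\widehat v(S)=v(S)$, and we put $x^S=y^S$. Singletons receive their own worth. If $S=\{i,j\}$, then $(v(i),v(j))\leq y^S$ and $v(i)+v(j)\leq v(S)\leq y^S(S)$. We let $x^S$ be the point with total $v(S)$ on the segment between these two vectors. The result is a PMAS for $v$ which extends $x$.
\end{proof}

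With five players the same idea requires more care, because the allocation of a pair has to fit below three allocations which are themselves being lowered.

\begin{theorem}\label{theo:five}
A game with at most five players has a population monotonic core if and only if every subgame has a PMAS-extendable core.
\end{theorem}
\begin{proof}
By Theorem~\ref{theo:pmcore} and Proposition~\ref{prop:four}, we only have to show that a five-player game $v$ with a population monotonic core has a PMAS-extendable core. We use three inequalities:
\begin{align}
\widehat v_S(i)&\leq\widehat v_T(i) &&\text{if } i\in S\subseteq T,\label{eq:f1}\\
v(ij)-M_i(T)&\leq\widehat v_T(j) &&\text{if } i,j\in T,\ i\neq j,\label{eq:f2}\\
\widehat v_T(i)&\leq M_i(S) &&\text{if } i\in S\subseteq T,\ |T\sm S|\leq1.\label{eq:f3}
\end{align}
Population monotonicity of the core gives \eqref{eq:f1}, and the core inequalities give \eqref{eq:f2}. For \eqref{eq:f3}, condition~4 of Theorem~\ref{theo:pmcore} provides $z\in\core(v_T)$ with $z(S)=v(S)$. Then $z_S\in\core(v_S)$, so $\widehat v_T(i)\leq z_i\leq M_i(S)$.

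It suffices to extend an extreme core allocation $x$. Label the players so that $x$ is the marginal vector of the convex game $\widehat v$ for the order $1,\ldots,5$. Let $(y^S)$ be the PMAS for $\widehat v$ formed by the marginal vectors for this order, and put $a_i=\widehat v(i)$. Then $y^S_i\geq a_i$ for all $i\in S$. For $i<j$ we have $y^{ij}_i=a_i$ and $y^{ij}_j=\widehat v(ij)-a_i$.

For $|S|\geq4$ we have $\widehat v(S)=v(S)$, and we put $x^S=y^S$. Singletons receive their own worth. The payoff of $i$ in the pair $\{i,j\}$ will be denoted by $p_{ij}$. For $i<j$ we define
\begin{align*}
p_{ij}&=\min\big(\{a_i\}\cup\{M_i(R): \{i,j\}\subseteq R,\ |R|\leq3\}\big),\\
p_{ji}&=v(ij)-p_{ij}.
\end{align*}

\emph{Step 1: for all distinct $i,j$, in either order,}
\begin{equation}\label{eq:pairs}
v(i)\leq p_{ij}\leq y^{ij}_i\qquad\text{and}\qquad p_{ij}\leq M_i(T)\ \text{ for all }T\supseteq\{i,j\}.
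\end{equation}
Let $i<j$ and $T\supseteq\{i,j\}$. We have $p_{ij}\leq a_i=y^{ij}_i$. The bound $p_{ij}\leq M_i(T)$ holds by definition if $|T|\leq3$. If $|T|\geq4$, it holds because $a_i\leq M_i(T)$ by \eqref{eq:f3}.

For $p_{ji}$ there are two cases. If $p_{ji}=v(ij)-a_i$, then $p_{ji}\leq y^{ij}_j$. Moreover, \eqref{eq:f2} and \eqref{eq:f1} give $v(ij)-M_j(T)\leq\widehat v_T(i)\leq a_i$, that is, $p_{ji}\leq M_j(T)$. Otherwise $p_{ji}=v(ij)-M_i(R)$ for some $R\supseteq\{i,j\}$ with $|R|\leq3$, so $p_{ji}\leq\widehat v_R(j)$ by \eqref{eq:f2}. Now $\widehat v_R(j)\leq a_j\leq y^{ij}_j$ by \eqref{eq:f1}. Since $|R\sm T|\leq1$, we also have $\widehat v_R(j)\leq\widehat v_{R\cup T}(j)\leq M_j(T)$ by \eqref{eq:f1} and \eqref{eq:f3}.

This proves the upper bounds. The lower bound for either member of the pair follows from the upper bound with $T=\{i,j\}$ for the other member.
\medskip

\emph{Step 2: if $|T|=3$ and $m_i=\max\{p_{ij}:j\in T\sm i\}$ for $i\in T$, then $m(T)\leq v(T)$.}

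Let each player of $T$ choose a partner attaining his maximum. If two players $i,j$ choose each other and $k$ is the third one, then \eqref{eq:pairs} gives $m(T)\leq v(ij)+M_k(T)=v(T)$. Otherwise the choices form a cycle, and we can write
\[
m(T)=p_{ij}+p_{jk}+p_{ki},
\]
where $i$ is the smallest player in $T$. If $p_{ij}\leq p_{ik}$, then $m(T)\leq v(ik)+M_j(T)=v(T)$.

So suppose $p_{ik}<p_{ij}$. Since $p_{ij}\leq a_i$, we have $p_{ik}=M_i(R)$ for some $R\supseteq\{i,k\}$ with $|R|\leq3$. Choose a four-player coalition $W=\{i,j,k,l\}$ containing $R$. By \eqref{eq:f2} and \eqref{eq:f1}, $p_{ki}\leq\widehat v_W(k)$. By Theorem~\ref{theo:main}, $\widehat v_W(k)=\widetilde v_W(k)$. According to \eqref{eq:tilde}, this is one of the following five numbers.
\[
\setlength{\extrarowheight}{2pt}
\begin{array}{l|l}
\text{partition of }W\sm k & \text{value}\\
\hline
\{i,j,l\} & v(T)-M_i(T)-M_j(\{j,k\})\\
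\{i,j\},\{l\} & v(T)-M_i(W)-M_j(\{j,k,l\})\\
\{i,l\},\{j\} & v(T)-M_i(T)-M_j(W)\\
\{j,l\},\{i\} & v(T)-M_i(W)-M_j(T)\\
\{i\},\{j\},\{l\} & v(T)-M_i(W)-M_j(W)
\end{array}
\]
In each row the argument of $M_i$ contains $\{i,j\}$ and the argument of $M_j$ contains $\{j,k\}$. By \eqref{eq:pairs}, each number is at most $v(T)-p_{ij}-p_{jk}$. Hence $m(T)\leq v(T)$.
\medskip

It remains to define $x^T$ for triples. By Step~1 we have $m\leq y^T$, and by Step~2, $m(T)\leq v(T)\leq\widehat v(T)=y^T(T)$. Let $x^T$ be the point with total $v(T)$ on the segment between $m$ and $y^T$. It lies above the allocations of the pairs in $T$ and below those of the larger coalitions containing $T$. Thus $(x^S)$ is a PMAS which extends $x$.
\end{proof}

The theorem does not hold with six players.

\begin{example}[A population monotonic core without a PMAS]\label{exam:six}
Let $N=\{1,\ldots,6\}$, $K=\{1,2,3\}$, and
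\[
A_1=\{2,3,4\},\qquad A_2=\{1,3,5\},\qquad A_3=\{1,2,6\}.
\]
Put $v(S)=3$ if $S$ contains at least two of the sets $A_i$, and $v(S)=2$ if it contains exactly one. Let $v(K)=1$, and let all other coalitions have worth $0$.

We check condition~4 of Theorem~\ref{theo:pmcore}. If $T$ does not contain $K$, then it contains at most one $A_i$, so $v_T$ is zero or $2u_{A_i}$. If $T=K$, then $v_T=u_K$. These subgames are convex and satisfy the condition. By symmetry, three cases remain.
\begin{itemize}
\item For $T=\{1,2,3,4\}$, the core is given by $x\geq0$, $x(T)=2$, $x_1=0$ and $x_4\leq1$. This is the core of $u_{23}+u_{234}$. The marginal contributions are $(0,2,2,1)$, and each is attained.
\item For $T=\{1,2,3,4,5\}$, the core is given by $x\geq0$, $x(T)=3$, $x_1+x_5\leq1$ and $x_2+x_4\leq1$. This is the core of $u_{3}+u_{135}+u_{234}$. The marginal contributions are $(1,1,3,1,1)$, and each is attained.
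\item For $T=N$, the vector of marginal contributions is $(1,1,1,0,0,0)$. It is the only core allocation, so the core is that of $u_1+u_2+u_3$.
\end{itemize}
Thus the core is population monotonic. In a PMAS, however, every $i\in K$ would satisfy
\[
x^K_i\leq x^{K\cup A_i}_i\leq M_i(K\cup A_i)=2-2=0,
\]
which contradicts $v(K)=1$.
\examend
\end{example}

Assuming in addition that a PMAS exists does not close the gap.

\begin{example}[A veto game with a population monotonic core which is not PMAS-extendable]
Add a player $0$ to the game of Example~\ref{exam:six}, and put $w(S\cup0)=v(S)$ and $w(S)=0$ for $S\subseteq N$. The game $w$ is monotonic, and giving everything to player $0$ is a PMAS.

We check condition~5 of Theorem~\ref{theo:pmcore}. As $w$ is totally balanced, \eqref{eq:sandwich} gives $\widetilde w_T(\emptyset)=0$ and $\widetilde w_T\geq0$. If $A$ and $B$ both contain $0$, then \eqref{eq:relaxed} for $w$ is the corresponding inequality for $v$ with player $0$ deleted. If one of them does not contain $0$, then its worth is zero, and \eqref{eq:relaxed} follows from monotonicity. So $w$ has a population monotonic core.

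The allocation which pays $1$ to each member of $K$ and $0$ to everybody else is in $\core(w)$. A PMAS extending it would pay nothing to player $0$ in any coalition. The allocations of the coalitions containing $0$ would then give a PMAS for $v$, which is impossible.
\examend
\end{example}

\section{Conclusion}\label{sec:concl}

We have proved that a nonempty core all of whose elements extend to population monotonic allocation schemes is the core of a convex game. Extension theorems for nonconvex games, such as those for total clan games and for assignment games with a PMAS, can therefore never produce a new kind of core. In every such case the exact envelope is given by a partition formula, the extreme core allocations are generated by the orders of the players, and the core determines the nucleolus. The game itself is convex precisely when this core is stable.

We have also characterized the games with a population monotonic core, for any number of players. Up to five players, the monotonic paths in such a game can always be chosen so that the allocation of a coalition does not depend on the path, which yields a PMAS. With six players this can fail. It would be interesting to know for which classes of games with many players, for instance multi-sided assignment games, a population monotonic core is always PMAS-extendable.

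\end{document}
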